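# A One-Step Analysis of Inventory Planning with Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huh and Rusmevichientong proved that a stochastic gradient policy, using sales data alone, has a $T$-period average expected cost within $O(1/\sqrt{T})$ of the newsvendor cost, whether or not unsold stock is carried over. Their treatment of carry-over rests on the busy periods of a GI/D/1 queue. We give a short, self-contained proof of their theorem in which the queue is replaced by the inequality $[v-d]^+\le v\,[1-d/\bar y]^+$, valid for $0\le v\le\bar y$ and $d\ge0$. The policy is unchanged. The proof needs neither the sixth moment of demand nor the restriction on the step size, and its constant is never larger than the original one.

*Key words:* Newsvendor Problem; Censored Demand; Inventory Carry-Over; Stochastic Gradient Descent

*MSC2020 Subject Classification:* Primary: 90B05; Secondary: 90C15, 68W27

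## 1. Introduction

A manager who learns about demand from sales will sometimes conclude that her stocking level is too high. If the product perishes, she can act on this conclusion in the next period. If it does not, she has to wait until customers remove the surplus. This delay is the main obstacle to applying the theory of gradient methods to inventory systems.

Let $Q(y)$ be the expected one-period cost of stocking $y$ units, and let $y^{NV}$ be the newsvendor quantity, which minimizes $Q$. A policy with stocking levels $y_1,y_2,\ldots$ has average expected regret

$$\Delta_T \;=\; E\left[\frac1T\sum_{t=1}^T Q(y_t)\right]-Q(y^{NV}).$$

The main theorem of Huh and Rusmevichientong [4, Theorem 2] states that their Adaptive Inventory Management (AIM) algorithm achieves $\Delta_T=O(1/\sqrt T)$ for both perishable and non-perishable products. We prove this theorem by an argument that only compares one period with the next.

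### 1.1 Proof Overview

The algorithm moves a target $\hat y_t$ by gradient steps of size $\epsilon_t$ within an interval $[0,\bar y]$, and orders up to the target whenever it can. A standard calculation bounds the regret of the targets. It remains to bound the *excess* $z_t=y_t-\hat y_t$.

The excess is never more than $\bar y$. A demand of $d$ units therefore removes at least the *fraction* $\min\{d,\bar y\}/\bar y$ of it. This fraction is independent of the past. If $q$ denotes its mean and $h$ the unit overage cost, we obtain

$$E[z_{t+1}]\;\le\;(1-q)\,\bigl(E[z_t]+h\epsilon_t\bigr).$$

Summing over $t$ bounds the total expected excess by a constant times $\sum_{t\le T}\epsilon_t=O(\sqrt T)$.

### 1.2 Literature Review and Our Contributions

*Online Convex Optimization.* The bound on the regret of the targets is due to Zinkevich [11] and, for stochastic gradients, to Flaxman et al. [1]. We include the usual proof for completeness. The logarithmic rate under strong convexity comes from Hazan et al. [2].

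*Queueing Analyses.* We take from [4] the algorithm, the division of regret into a target term and an excess term, and the observation that the excess obeys a Lindley-type recursion. The proof in [4] then dominates the excess by a time-varying queue, and that queue by a GI/D/1 queue. A renewal argument bounds the busy period containing a given time, and a sixth-moment estimate for random walks bounds the second moment of a busy period. Shi et al. [10] extend this approach to several products sharing a warehouse.

*Cycles and Clearing Windows.* Hihat et al. [3] and Lyu et al. [6] handle carry-over with different algorithms, which update in cycles or minibatches. Ichikawa et al. [5] keep a separate target and bound regret through the longest time needed to sell out. The closest recent work is that of Pineci and Xu [8]. They derive a scalar Lindley recursion for general convex capacity sets, and show that with high probability the queue clears within a window of suitable length. This gives square-root cumulative regret up to logarithmic factors. All of these papers treat models broader than ours.

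*Drift Arguments.* A one-step contraction in expectation is a standard tool for Markov chains; see Meyn and Tweedie [7]. The ratio $q$ of a truncated mean to a capacity, with a two-point distribution as the extreme case, also appears in the work of Shaviv and Özgür [9] on energy harvesting.

*Contributions.* The earlier analyses known to us control carry-over across stretches of many periods, such as busy periods, cycles or windows. We show that one period suffices.

- Lemma 4 below replaces the whole queueing part of the proof in [4], namely its Proposition 4, Lemma 5, Theorem 6, Lemma 12 and Lemma 13. The only probabilistic fact it uses is that expectation factors over independent random variables.
- The same proof covers every step-size parameter and every demand distribution with a finite positive mean. In [4], an unrestricted parameter requires a further hitting-time analysis (its Theorem 8 and Lemma 9).
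- The simplification costs nothing in the constant (Proposition 5).

### 1.3 Organization

Section 2 states and proves the theorem, with the standard gradient calculation placed in Appendix A. Section 3 compares constants and records two extensions; the proof of the theorem does not depend on it. Section 4 concludes.

## 2. Analysis of Adaptive Inventory Control

We recall the model in Section 2.1 and state the algorithm and the theorem in Section 2.2. Section 2.3 gives two lemmas, which are combined in Section 2.4.

### 2.1 Problem Formulation

The demands $D_1,D_2,\ldots$ are independent copies of a nonnegative random variable $D$. As is implicit in [4], $E[D]$ is finite, so that expected costs are finite. Period $t$ starts with stock $x_t$, where $x_1=0$, and proceeds as follows.

(i) The manager raises the stock to a level $y_t\ge x_t$.

(ii) Demand occurs, and she observes only the sales $\min\{D_t,y_t\}$.

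(iii) She incurs the cost $c_t(y_t)$, where $c_t(y)=h[y-D_t]^++b[D_t-y]^+$ and $b,h>0$.

(iv) The next period starts with $x_{t+1}=0$ if inventory is perishable, and with $x_{t+1}=[y_t-D_t]^+$ if it is non-perishable.

Let $Q(y)=E[c_1(y)]$, let $y^{NV}$ be its smallest minimizer on $[0,\infty)$, and put $B=\max\{b,h\}$.

### 2.2 AIM Algorithm

**Assumption 1** *A number $\bar y>0$ with $y^{NV}\le\bar y$ is known. In the non-perishable case, $E[D]>0$.*

Fix $\gamma>0$ and $y_1=\hat y_1\in[0,\bar y]$. The AIM algorithm of [4] sets

$$\hat y_{t+1}=P_{[0,\bar y]}\bigl(\hat y_t-\epsilon_tH_t\bigr),\qquad y_{t+1}=\max\{\hat y_{t+1},\,x_{t+1}\},$$

where $P_{[0,\bar y]}$ is the projection onto $[0,\bar y]$ and

$$\epsilon_t=\frac{\gamma\bar y}{B\sqrt t},\qquad H_t=\begin{cases}h,&\text{if } D_t<\hat y_t,\\ -b,&\text{if } D_t\ge\hat y_t.\end{cases}$$

Because $y_t\ge\hat y_t$, the sales determine $H_t$.

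We use three immediate facts. First, $\hat y_t$ and $y_t$ are functions of $D_1,\ldots,D_{t-1}$, so the pair is independent of $D_t$. Second, $0\le\hat y_t\le y_t\le\bar y$, by induction from $x_{t+1}\le y_t$. Third,

$$\sum_{t=1}^T\epsilon_t\;\le\;\frac{2\gamma\bar y}{B}\sqrt T. \tag{1}$$

The demand distribution enters our bound only through the number

$$q\;=\;\frac{E[\min\{D,\bar y\}]}{\bar y},$$

which lies in $(0,1]$ whenever $E[D]>0$.

**Theorem 2** *Under Assumption 1, the following bounds hold for the AIM algorithm, for every $\gamma>0$ and every $T\ge1$.*

- *Perishable Inventory Case:*
$$\Delta_T\;\le\;\left(\gamma+\frac1{2\gamma}\right)\frac{\bar yB}{\sqrt T}.$$

- *Non-Perishable Inventory Case: $\Delta_T\le C/\sqrt T$, where*
$$C\;=\;\left(\gamma+\frac1{2\gamma}\right)\bar yB\;+\;\frac{2\gamma\bar yh^2}{B}\cdot\frac{1-q}{q}. \tag{2}$$

This contains Theorem 2 of [4]. There the perishable bound has $1/\gamma$ in place of $1/(2\gamma)$. The non-perishable bound there also assumes that $E[D^6]<\infty$ and that $\gamma\le\rho B/(h\bar y)$ for a known $\rho\in(0,E[D])$.

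### 2.3 Preliminaries

#### 2.3.1 Regret of the Targets

The targets follow ordinary projected stochastic gradient descent and are unaffected by carry-over. They therefore satisfy the bound of [11, 1], proved in Appendix A.

**Lemma 3** *For every $T\ge1$,*
$$\sum_{t=1}^T\Bigl(E[Q(\hat y_t)]-Q(y^{NV})\Bigr)\;\le\;\left(\gamma+\frac1{2\gamma}\right)\bar yB\sqrt T.$$

#### 2.3.2 Contraction of the Excess Inventory

**Lemma 4** *In the non-perishable case, for any deterministic step sizes $\epsilon_t>0$, the excess $z_t=y_t-\hat y_t$ satisfies*
$$\sum_{t=1}^TE[z_t]\;\le\;\frac{1-q}{q}\;h\sum_{t=1}^T\epsilon_t .$$

*Proof.* Let $v=[y_t-\hat y_{t+1}]^+$. Then $v\le\bar y$. Also $v\le z_t+h\epsilon_t$, because the target falls by at most $h\epsilon_t$ in step $t$. Since $D_t$ and $\hat y_{t+1}$ are nonnegative, $z_{t+1}=[y_t-D_t-\hat y_{t+1}]^+=[v-D_t]^+$. Using the two bounds on $v$ in turn,

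$$z_{t+1}\;=\;[v-D_t]^+\;\le\;\left[v-\frac{v}{\bar y}\,D_t\right]^+\;\le\;(z_t+h\epsilon_t)\left[1-\frac{D_t}{\bar y}\right]^+. \tag{3}$$

The two factors on the right are independent, and the second has mean $1-q$. Hence

$$E[z_{t+1}]\;\le\;(1-q)\bigl(E[z_t]+h\epsilon_t\bigr).$$

Let $S=\sum_{t=1}^TE[z_t]$. Since $z_1=0$ and $z_{T+1}\ge0$, summing over $t\le T$ gives $S\le(1-q)\bigl(S+h\sum_{t=1}^T\epsilon_t\bigr)$. Solving for $S$ proves the lemma. □

### 2.4 Proof of the Rate of Convergence (Theorem 2)

In the perishable case $y_t=\hat y_t$, and the claim is Lemma 3 divided by $T$.

In the non-perishable case, the slope of $Q$ is at most $h$, so $Q(y_t)\le Q(\hat y_t)+hz_t$. Lemma 3, Lemma 4 and (1) give

$$T\Delta_T\;\le\;\left(\gamma+\frac1{2\gamma}\right)\bar yB\sqrt T+\frac{1-q}{q}\,h^2\sum_{t=1}^T\epsilon_t\;\le\;C\sqrt T.\qquad\square$$

### 2.5 Example: Dependence on $q$

With $\gamma=\sqrt q$, Equation (2) gives $C\le 5\bar yB/(2\sqrt q)$. The following example shows that no choice of $\gamma$ improves the order $1/\sqrt q$. An analogous order, with a lower bound, is established in [8] for the adversarial model.

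Let $b=h=1$ and let $n\ge4$ be an integer. Suppose that $D=\bar y$ with probability $1/n$ and $D=0$ otherwise. Then $q=1/n$ and $y^{NV}=0$, and for $y\in[0,\bar y]$,

$$Q(y)-Q(0)=(1-2/n)\,y\;\ge\; y/2 .$$

Start from $y_1=\bar y$. Non-perishable stock stays at $\bar y$ until the first positive demand, so

$$E[y_t]\;\ge\;\bar y\,(1-1/n)^{t-1}\;\ge\;\bar y\,\bigl(1-(t-1)/n\bigr).$$

Averaging over $t\le n$ gives $\Delta_n\ge\bar y/4$. Any constant valid for all $T$ is therefore at least $\bar y/(4\sqrt q)$.

## 3. Generalizations and Remarks

### 3.1 Comparison with the Original Constant

For non-perishable inventory, Theorem 2 of [4] asserts only that some constant exists. Its proof supplies the value [4, Equation (9)]

$$\left(\gamma+\frac1\gamma\right)\bar yB+14\pi^2h\rho R,\qquad\text{where}\quad R=\frac{E[(D-E[D])^6]}{(E[D]-\rho)^6}.$$

Our bound implies this one, with $12$ in place of $14\pi^2$. The verification is a comparison of two formulas and appears in Appendix B.

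**Proposition 5** *Suppose that $0<\rho<E[D]$, $E[D^6]<\infty$ and $\gamma\le\rho B/(h\bar y)$. Then the constant in (2) satisfies*
$$C\;\le\;\left(\gamma+\frac1\gamma\right)\bar yB+12\,h\rho R .$$

### 3.2 Partial Perishability

Suppose only that $0\le x_{t+1}\le[y_t-D_t]^+$, and that $D_t$ is independent of everything that precedes it, including any random spoilage. The equality in (3) becomes the inequality $z_{t+1}\le[v-D_t]^+$, and the rest of the proof is unchanged. This gives Corollary 10 of [4] under weaker hypotheses.

**Corollary 6** *If $y^{NV}\le\bar y$ and $E[D]>0$, then $\Delta_T\le C/\sqrt T$ for partially perishable inventory, for every $\gamma>0$ and $T\ge1$, with $C$ given by (2).*

### 3.3 A Faster Rate of Convergence

Section 3.5 of [4] gives the rate $O(\log T/T)$ for perishable inventory when the demand density is bounded below. Since Lemma 4 allows any step sizes, the same rate holds with carry-over. See [8] for polylogarithmic bounds in a more general model.

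**Corollary 7** *Suppose that Assumption 1 holds and that $D$ has a density that is at least $\alpha>0$ on $[0,\bar y]$. Let $\kappa=\alpha(b+h)$ and use the step sizes $\epsilon_t=1/(\kappa t)$. In the non-perishable case,*
$$\Delta_T\;\le\;\left(\frac{B^2}{2}+\frac{1-q}{q}\,h^2\right)\frac{1+\log T}{\kappa T}.$$

*Proof.* We treat the targets as in [2]. Here $Q'(y)=(b+h)P\{D\le y\}-b$, so $Q$ is $\kappa$-strongly convex on $[0,\bar y]$ and $E[H_t\mid\hat y_t]=Q'(\hat y_t)$. Let $r_t=E[(\hat y_t-y^{NV})^2]$. Strong convexity and inequality (4) of Appendix A give

$$E[Q(\hat y_t)]-Q(y^{NV})\;\le\;E\bigl[H_t\,(\hat y_t-y^{NV})\bigr]-\frac{\kappa r_t}2\;\le\;\frac\kappa2\bigl((t-1)r_t-t\,r_{t+1}\bigr)+\frac{B^2}{2\kappa t}.$$

The sum over $t\le T$ is at most $B^2(1+\log T)/(2\kappa)$. Add $h\sum_{t\le T}E[z_t]$ and apply Lemma 4. □

## 4. Conclusion

The bound $\bar y$, which the AIM algorithm needs for its projection, also bounds the excess inventory. Demand therefore removes a fixed share of that excess on average in each period, and the cost of carry-over is at most a constant times the sum of the step sizes. This observation and the standard gradient bound prove the theorem of Huh and Rusmevichientong. The argument relies on a fixed $\bar y$, and we have not treated their separate extension in which no such bound is known.

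## Appendix A. Proof of Lemma 3

The number $H_t$ is the left derivative of the convex function $c_t$ at $\hat y_t$, so $c_t(\hat y_t)-c_t(y^{NV})\le H_t\,(\hat y_t-y^{NV})$. Since $\hat y_t$ is independent of $D_t$,

$$E[Q(\hat y_t)]-Q(y^{NV})\;\le\;E\bigl[H_t\,(\hat y_t-y^{NV})\bigr].$$

Let $r_t=E[(\hat y_t-y^{NV})^2]\le\bar y^2$. Because $y^{NV}\in[0,\bar y]$, we have $|\hat y_{t+1}-y^{NV}|\le|\hat y_t-y^{NV}-\epsilon_tH_t|$. Squaring, taking expectations and using $|H_t|\le B$ gives, for any $\epsilon_t>0$,

$$E\bigl[H_t\,(\hat y_t-y^{NV})\bigr]\;\le\;\frac{r_t-r_{t+1}}{2\epsilon_t}+\frac{B^2\epsilon_t}{2}. \tag{4}$$

Set $1/\epsilon_0=0$. Since $1/\epsilon_t$ is increasing,

$$\sum_{t=1}^T\frac{r_t-r_{t+1}}{2\epsilon_t}\;\le\;\sum_{t=1}^T\frac{r_t}{2}\left(\frac1{\epsilon_t}-\frac1{\epsilon_{t-1}}\right)\;\le\;\frac{\bar y^2}{2\epsilon_T}\;=\;\frac{\bar yB\sqrt T}{2\gamma}.$$

By (1), the terms $B^2\epsilon_t/2$ sum to at most $\gamma\bar yB\sqrt T$. Adding the two bounds proves the lemma. □

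## Appendix B. Proof of Proposition 5

Put $m=h\gamma\bar y/B\le\rho$, $\delta=E[D]-\rho>0$ and $p=P\{D\ge\rho\}$. The Cauchy–Schwarz inequality gives

$$\delta^2\;\le\;\bigl(E[(D-\rho)\mathbf 1\{D\ge\rho\}]\bigr)^2\;\le\;p\,\bigl(\delta^2+\operatorname{Var}D\bigr).$$

Thus $p>0$, and Jensen's inequality yields $1/p\le1+R^{1/3}$. Markov's inequality yields $1-p\le R$. It follows that

$$\frac1{p^2}-1\;\le\;6R. \tag{5}$$

Indeed, if $R\le1$, then $1/p\le2$ and the left side equals $(1-p)(1/p+1/p^2)\le6R$. If $R>1$, the left side is at most $2R^{1/3}+R^{2/3}\le3R$.

Next, $q\bar y=E[\min\{D,\bar y\}]\ge p\min\{m,\bar y\}$. Hence

$$\frac1q\;\le\;\max\left\{\frac1p,\ \frac{\bar y}{mp}\right\}\;\le\;\frac1{p^2}+\frac{\bar y^2}{4m^2}, \tag{6}$$

where the last step uses $p\le1$ for the first entry and the arithmetic–geometric mean inequality for the second. Since $\bar yB/(2\gamma)=h\bar y^2/(2m)$, Equations (2), (6) and (5) give

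$$C-\left(\gamma+\frac1\gamma\right)\bar yB\;=\;2hm\left(\frac1q-1-\frac{\bar y^2}{4m^2}\right)\;\le\;2hm\left(\frac1{p^2}-1\right)\;\le\;12\,h\rho R.\qquad\square$$
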